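\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\hs}{\widehat\sigma}

\title{\textbf{Structure-based Transfer Learning from\\ Arbitrarily Many Unreliable Supports}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In structure-based transfer learning, agents such as large language models (LLMs) propose sets of predictors, and these supports are used to improve a target regression. Ho, Guo and Xu recently gave a convergence rate for this problem under two assumptions on the supports. We show that those assumptions force the number of distinct supports to be bounded, and we remove them. We construct a polynomial-time estimator that satisfies an oracle inequality for any number of supports, of any size and overlap, and for any noise independent of the design. Under the earlier assumptions, it eliminates the aggregation term and reduces the other two terms of the earlier rate. In general, its aggregation cost depends on the total weight of a fractional cover of the active set, however many agents that cover uses. If an unknown constant fraction of the agents is jointly informative, the rate depends on neither the dimension nor the number of agents. The estimator is adaptively minimax optimal for each individual collection of supports.
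\end{abstract}

\noindent\textit{Keywords:} structure-based transfer learning, sparse regression, fractional cover, oracle inequality, perspective relaxation, minimax optimality

\section{Introduction}\label{sec:intro}

A study with few observations and many predictors can often gain from earlier studies of a similar question. Most statistical theory for such transfer presumes that the earlier samples, or coefficients fitted to them, are at hand \citep{li2022,tian2023}. Frequently the analyst has much less: lists of variables that a publication, an expert or an LLM regards as relevant. These lists are cheap, so one can collect a great many, but nothing says which of them to believe.

\citet{ho2026} formulated this problem as structure-based transfer learning. They consider an $s_0$-sparse linear model with $n$ observations and $p$ predictors, together with $K$ supports supplied by agents. Their STL estimator fits a regression on each support, aggregates the fits and adds a sparse correction. Their main theorem, recalled in \eqref{eq:hgx} below, bounds the error by a projection term, an aggregation term and a bias term. It assumes that the population fits on the distinct supports form a well-conditioned matrix, and that the omitted signal and the aggregation weights are bounded.

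Two difficulties remain when the agents are numerous. The first is statistical. We show that the assumptions just described allow only a bounded number of distinct supports. They therefore exclude repeated querying of an agent that answers differently each time, and the case of many agents who each know a small part of the truth. The second is computational. With many supports, one must decide which of them jointly cover the active set, and covering problems are NP-hard. Greedy covering loses a logarithmic factor, while the whole gain available from transfer is a factor of at most $\log p$.

In this paper, we resolve both difficulties without ever selecting a cover. A linear program assigns a price to each fractional support, which is low when a weighted vote of the agents covers it. We then solve a short sequence of convex programs in the coefficients and the fractional support. The error contracts geometrically to the best balance between price and bias, and no rounding step is needed.

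Three other lines of work are close to ours. First, prior supports have been used to set penalty weights \citep{needell2017,zhang2025}, and \citet{xu2026} combine several priors of unknown reliability. Second, the supports can be viewed as overlapping groups. Oracle inequalities for general families of models are classical if exhaustive search is allowed \citep{barron1999,huang2011}. Among efficient methods, optimal rates are known for disjoint groups with sparsity inside the groups \citep{cai2022,zhang2023}. Overlaps are handled by the latent group Lasso \citep{obozinski2011} and by greedy methods. The closest guarantee is that of \citet{jain2016}, which allows arbitrary overlaps, but counts the groups in an ordinary cover and inflates their number by the logarithm of the inverse accuracy. We avoid this inflation, replace the count by a fractional one, and obtain the optimal rate for the given collection of sets. Third, large coefficients need not pay a logarithmic selection cost, both under plain sparsity \citep{feng2019,ndaoud2020} and with disjoint groups \citep{liu2025}. Our bound has this property for arbitrary supports, with a threshold that decreases when the agents are informative. The earlier ideas used in the algorithm are credited in Section~\ref{sec:method}.

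We make three contributions. First, we prove an oracle inequality for a polynomial-time estimator with no assumption on the supports (Theorem~\ref{thm:main}). Second, we deduce a bound that improves the main theorem of \citet{ho2026} under its own hypotheses, extend it beyond them, and give a rate free of both $p$ and $K$ (Corollaries~\ref{cor:hgx} and~\ref{cor:crowd}). Third, we show that this one estimator attains the minimax rate for every collection of supports (Theorem~\ref{thm:minimax}).

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

\section{Problem Setup}\label{sec:setup}

We observe a target sample
\[
Y=X\beta+\varepsilon,\qquad X\in\R^{n\times p},
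\]
and fixed nonempty supports $S_1,\dots,S_K\subseteq[p]=\{1,\dots,p\}$, which may repeat. The goal is to estimate $\beta$ in squared $\ell_2$ loss. Write $S_0=\supp(\beta)$, $s_k=|S_k|$ for $0\le k\le K$, and $s_{\max}=\max_{k\ge1}s_k$. For $A\subseteq[p]$, $\one_A$ is its indicator vector and $v_A$ is $v$ with the entries outside $A$ set to zero. Inequalities between vectors are coordinatewise. The rows of $X$ have covariance $\Sigma$. We put $\|v\|_\Sigma^2=v^\top\Sigma v$, $\|y\|_n^2=\|y\|_2^2/n$ and $\sigma_n=\|\varepsilon\|_n$.

We first recall the result to be improved. Let $\beta^*_{S_k}$ minimize $\|\beta-b\|_\Sigma$ over $b$ supported in $S_k$. Let $B^*=[\beta^*_{S_1},\dots,\beta^*_{S_K}]$ and $r=\operatorname{rank}(B^*)$. Let $\alpha^*$ be the minimum-norm minimizer of $\|\beta-B^*\alpha\|_\Sigma$, and set $s_r=\|\alpha^*\|_0$ and $\Delta=\|\beta-B^*\alpha^*\|_2$. Assumptions~2 and~3 of \citet{ho2026} are the following, with fixed positive constants $c_{\rm sig},c'_{\rm sig},M$.
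\begin{itemize}
\item[(A2)] After repeated supports are removed, $\Sigma^{1/2}B^*$ has full column rank, smallest singular value at least $c_{\rm sig}$, and condition number at most $c'_{\rm sig}$.
\item[(A3)] $\min_k\|\beta-\beta^*_{S_k}\|_\Sigma\le M$ and $\|\alpha^*\|_1^2\max_k\|\beta-\beta^*_{S_k}\|_\Sigma^2\le MK/r$.
\end{itemize}
Their Theorem~1 also requires Assumption~\ref{ass:design} below, i.i.d.\ centered sub-Gaussian errors with fixed variance $\sigma^2$, $p\to\infty$, $s_{\max}=O(s_0)$, $\sum_{k\ge1}s_k+K=o(n)$, and $n\ge Cs_0\log(2p)$ for a large $C$. It gives
\begin{equation}\label{eq:hgx}
\|\widehat\beta^{STL}-\beta\|_2^2=O_\Pp\left(\frac{\sigma^2Ks_0}{nr}+\frac{\sigma^2s_r\log(2K)}{n}
+\frac{\sigma^2\|\beta-B^*\alpha^*\|_0\log(2p)}{n}\wedge\Delta^2\right).
\end{equation}

We describe the information in the supports through weighted votes. For $d\in[p]$ and $m,q\in[K]$, define the polytope
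\begin{equation}\label{eq:P}
P(d,m,q)=\Big\{x\in[0,1]^p:\ x\le\sum_{k\in[K]:\,s_k\le d}\alpha_k\one_{S_k}
\text{ for some }\alpha\in[0,1/q]^K,\ \|\alpha\|_1\le m\Big\}.
\end{equation}
A set $A$ is \emph{$(d,m,q)$-covered} if $\one_A\in P(d,m,q)$. In words, agents with lists of length at most $d$ share a total weight of at most $m$, none receives more than $1/q$, and every variable in $A$ collects a vote of at least one. A subset of the union of $m$ such lists is $(d,m,1)$-covered, but a fractional cover of weight $m$ may involve all $K$ agents. Finally, let
\[
\cF(s,d,m)=\{A\subseteq[p]:|A|\le s,\ A\text{ is }(d,m,1)\text{-covered}\},\qquad H(s,d,m)=\log|\cF(s,d,m)|.
\]
These quantities depend on the supports alone.

\section{Methodology}\label{sec:method}

The construction has three stages: we calibrate the ways in which a set can be covered, combine them into a convex price, and fit the regression under that price.

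\paragraph{Stage 1: calibration.}
A \emph{tariff} $\theta$ consists of a polytope $P_\theta\subseteq[0,1]^p$, a fixed charge $w_\theta$, and a charge $\tau_\theta$ per variable. The fixed charge has to pay for the noise that the charge per variable leaves. We measure that noise by
\[
Z_\theta(g)=\max_{x\in P_\theta}\sum_{j=1}^px_j(|g_j|-\sqrt{\tau_\theta})_+^2,\qquad
W_\theta=\E Z_\theta(g),\qquad g\sim N(0,I_p).
\]
The set $\mathcal I$ of tariffs has two parts. For each $s\in[p]$ there is a target-only tariff, with
\[
P_\theta=[0,1]^p,\qquad \tau_\theta=2\log(ep/s),\qquad w_\theta=s.
\]
For each $d\in[p]$, $m\in[K]$, $q\in\{1,2,4,\dots\}\cap[K]$ and integer $1\le\tau\le\lceil10\log(e+Kp)\rceil$ there is an agent tariff, with
\begin{equation}\label{eq:w}
P_\theta=P(d,m,q),\qquad\tau_\theta=\tau,\qquad
w_\theta=\widehat W_\theta+1+2\log\{dm\tau\min(q,K/q)\}.
\end{equation}
Here $\widehat W_\theta$ is the average of $Z_\theta$ over $n_{\rm mc}=\lceil8(n+\log|\mathcal I|)\rceil$ standard Gaussian vectors, simulated independently of each other and of the data.

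\paragraph{Stage 2: aggregation into a price.}
For $x,u\in[0,\infty)^p$, define
\begin{equation}\label{eq:phi}
\phi(x;u)=\min\Big\{\sum_{\theta\in\mathcal I}\Big[a_\theta w_\theta+\sum_{j=1}^px^\theta_j(\tau_\theta-u_j)_+\Big]:\
x=\sum_{\theta\in\mathcal I}x^\theta,\ x^\theta\in a_\theta P_\theta,\ a_\theta\ge0\Big\}.
\end{equation}
Different parts of $x$ may thus use different tariffs. The credit $u_j$ lowers the charge for variable $j$, and will be large when its coefficient is large. We abbreviate $\phi(x)=\phi(x;0)$, $\phi(A;u)=\phi(\one_A;u)$ and $\phi(A)=\phi(\one_A)$.

\paragraph{Stage 3: iterative fitting.}
For $x\in[0,1]^p$, let $\|b\|_x^2=\sum_jb_j^2/x_j$, with $0/0=0$ and $y/0=\infty$ for $y>0$. Set
\[
R(b,x)=\|b\|_x^2-\|b\|_2^2\ge0,\qquad \cL(b,x)=\|Y-Xb\|_n^2+\lambda R(b,x).
\]
The term $R(b,x)$ vanishes exactly when $x_j=1$ on the support of $b$. It ties $b$ to $x$ without shrinking the fully selected coefficients. Algorithm~\ref{alg} gives the procedure.

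\begin{algorithm}[t]
\caption{Transfer from fractional covers}\label{alg}
\begin{algorithmic}[1]
\Require data $(Y,X)$; supports $S_1,\dots,S_K$; constants $\lambda,\mu,\nu,c_0>0$.
\State Compute the charges \eqref{eq:w} and set $b^0=x^0=0$.
\For{$\ell=0,1,2,\dots$}
\State Set $\hs_\ell^2=\cL(b^\ell,x^\ell)$. If $2^\ell\hs_\ell^2\ge n\hs_0^2$ or $\hs_\ell=0$, \textbf{return} $\widehat\beta=b^\ell$.
\State Set $u^\ell_j=n(b^\ell_j)^2/(\nu\hs_\ell^2)$ for $j\in[p]$.
\State Over $b\in\R^p$ and $x\in[0,1]^p$ with $\phi(x)\le c_0n$, minimize
\[
J_\ell(b,x)=\cL(b,x)+\lambda\|b-b^\ell\|_2^2+\frac{\mu\hs_\ell^2}{n}\phi(x;u^\ell)
\]
\Statex \hspace{\algorithmicindent}to within $\hs_\ell^2/n$, and call the result $(b^{\ell+1},x^{\ell+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

Every step is convex, because
\[
R(b,x)+\|b-b^\ell\|_2^2=\|b\|_x^2-2b^\top b^\ell+\|b^\ell\|_2^2.
\]
The condition $x^\theta\in a_\theta P_\theta$ is linear once the weights in \eqref{eq:P} are added as variables. Hence each step is a second-order cone program of size polynomial in $p$ and $K$. The required relative accuracy is only of order $1/n$, since $J_\ell\ge0$ and $J_\ell(b^\ell,x^\ell)\le(1+\mu c_0)\hs_\ell^2$. Stage~1 solves polynomially many linear programs, and Theorem~\ref{thm:main} shows that logarithmically many steps suffice. For definiteness, $\widehat\beta=0$ if the algorithm does not stop.

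Several ingredients are borrowed. The function $\|b\|_x^2$ is the perspective relaxation of a support constraint \citep{pilanci2015}. \citet{micchelli2013} encode structure by convex constraints on $x$, and \citet{dong2015} relate the relaxation to the minimax concave penalty. Adaptively weighted ridge terms appear in \citet{axiotis2022}, and weakly convex penalties with a side constraint in \citet{loh2015}. Lowering the penalty on large coefficients follows \citet{zou2008}, and updating the noise level follows \citet{sun2012}. Measuring the size of a family of sets by optimizing random weights over it is the approach of \citet{barvinok2007}.

\section{Theoretical Properties}\label{sec:theory}

Section~\ref{sec:ass} gives our assumption and examines the earlier ones. Section~\ref{sec:rate} states the oracle inequality, Section~\ref{sec:impl} turns it into explicit rates, and Section~\ref{sec:opt} treats optimality.

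\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[Sub-Gaussian design]\label{ass:design}
The rows $X_i$ of $X$ are i.i.d.\ and centered, $\kappa_-I_p\preceq\Sigma\preceq\kappa_+I_p$ with $\kappa_->0$, and $\|v^\top X_i\|_{\psi_2}\le L\|v\|_\Sigma$ for all $v\in\R^p$. The vector $\varepsilon$ is independent of $X$.
\end{assumption}

This is Assumption~1 of \citet{ho2026} without its conditions on the law of the errors. We assume nothing about the supports. The next result shows how much (A2) and (A3) exclude.

\begin{proposition}[The earlier assumptions bound the number of supports]\label{prop:bounded}
Under (A2) and the first inequality of (A3), the number $r$ of distinct supports satisfies
\[
r\le(c'_{\rm sig})^2\{(c'_{\rm sig})^2+M^2/c_{\rm sig}^2\}.
\]
\end{proposition}

Thus $K$ can grow in \eqref{eq:hgx} only through exact repetitions, and the union of the supports always has size $O(s_0)$.

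\subsection{Convergence rate}\label{sec:rate}

Let $C_1=C_1(\kappa_+,L)$ be the constant of Lemma~\ref{lem:dev}, and fix
\begin{equation}\label{eq:tuning}
0<\lambda\le\frac{\kappa_-}{32},\qquad\mu\ge\frac{8C_1}{\lambda},\qquad\nu\ge\frac{2\mu}{\lambda},\qquad
0<c_0\le\frac{\lambda}{80C_1+8\kappa_+(\mu+1)}.
\end{equation}
This tuning involves neither the noise level nor $\beta$ nor the supports. Assumption~\ref{ass:design} and \eqref{eq:tuning} are in force from now on. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa_-,\kappa_+,L$ and the tuning constants.

\begin{theorem}[Convergence rate for arbitrary supports]\label{thm:main}
Let $\beta\in\R^p$ and $S_1,\dots,S_K$ be arbitrary, and let $1\le t\le c_0n$. Condition on any nonzero value of $\varepsilon$, and put $u^*_j=n\beta_j^2/(6\nu\sigma_n^2)$. With probability at least $1-6e^{-t}$, Algorithm~\ref{alg} stops after at most $\lceil\log_2\{n(3+8\kappa_+\|\beta\|_2^2/\sigma_n^2)\}\rceil$ steps, and
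\begin{equation}\label{eq:main}
\|\widehat\beta-\beta\|_2^2\le C\min_{A:\,\phi(A)\le c_0n}\bigg\{
\underbrace{\frac{\sigma_n^2(|A|+t)}{n}}_{\textnormal{projection}}
+\underbrace{\frac{\sigma_n^2\phi(A;u^*)}{n}}_{\textnormal{aggregation}}
+\underbrace{\|\beta_{A^c}\|_2^2}_{\textnormal{bias}}\bigg\}.
\end{equation}
\end{theorem}

The first term is the error of least squares on a known set $A$. The second is the cost of locating $A$, which decreases when the agents cover $A$ or when its coefficients are large. The third is the signal left outside $A$. Both $|A|$ and $\phi(A;u^*)$ are at most $\phi(A)$, so the first two terms are always $O(\sigma_n^2\{\phi(A)+t\}/n)$. The sample size enters only through the condition $\phi(A)\le c_0n$, which can hold when $n$ is far smaller than $K$ or $s_0\log p$.

\subsection{Implications: Safety and Improvement}\label{sec:impl}

The price is subadditive, so the following bounds can be applied separately to the pieces of any partition of a set.

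\begin{proposition}[Bounding the price]\label{prop:price}
On the event in Theorem~\ref{thm:main}, the following hold for all $s\in[p]$ and $u\ge0$, with an absolute constant $C$.
\begin{itemize}
\item[(a)] For every $A\subseteq[p]$, $\ \phi(A;u)\le s+\sum_{j\in A}\{2\log(ep/s)-u_j\}_+$.
\item[(b)] If $A$ is $(d,m,q)$-covered, then
\[
\phi(A;u)\le C\Big\{s+\log d+m\log\Big(e+\frac{K}{qm}\Big)\Big\}
+\sum_{j\in A}\Big\{5\log\Big(e+\frac{md}{s}\Big)-u_j\Big\}_+.
\]
\item[(c)] If $A\in\cF(s,d,m)$, then $\phi(A)\le CH(s,d,m)$.
\end{itemize}
\end{proposition}

Part (a) with $A=S_0$ and $s=s_0$ gives safety. Corollary~1 of \citet{ho2026} requires the agents to name only $O(s_0)$ inactive variables in total, and this restriction is no longer needed.

\begin{corollary}[Safety]\label{cor:safe}
If $s_0\ge1$, $n\ge Cs_0\log(ep/s_0)$ and $1\le t\le c_0n$, then for any supports, with probability at least $1-6e^{-t}$ given $\varepsilon\neq0$,
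\[
\|\widehat\beta-\beta\|_2^2\le C\sigma_n^2\{s_0\log(ep/s_0)+t\}/n.
\]
\end{corollary}

We next express the improvement in the notation of \eqref{eq:hgx}.

\begin{corollary}[Improvement]\label{cor:hgx}
Suppose that $n\to\infty$, $\sigma_n\to\sigma>0$ in probability, $s_0\ge1$, $s_{\max}=O(s_0)$ and $n\ge Cs_0\log(ep/s_0)$. Take any nonrandom $\alpha\in\R^K$ and put $\delta=\beta-B^*\alpha$. For a sufficiently large fixed $C_2$, let
\begin{align*}
N_1&=\#\{j\in S_0:\ \beta_j^2\le C_2\sigma^2\log(em)/n\},\\
N_2&=\#\{j\in S_0\cap\supp(\delta):\ \beta_j^2\le C_2\sigma^2\log(ep/s_0)/n\},
\end{align*}
where $m=1\vee\|\alpha\|_0$. If $\Sigma$ is diagonal, one may instead take $m=1\vee(\|\alpha\|_0\wedge\lceil2\|\alpha\|_1\rceil)$.
\begin{itemize}
\item[(i)] For any $K$, and without (A2) or (A3),
\begin{equation}\label{eq:general}
\|\widehat\beta-\beta\|_2^2=O_\Pp\left(\frac{\sigma^2\{s_0+m\log(eK/m)+N_1\log(em)\}}{n}
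+\frac{\sigma^2N_2\log(ep/s_0)}{n}\wedge\|\delta\|_2^2\right).
\end{equation}
\item[(ii)] If (A2) and (A3) hold and $\alpha=\alpha^*$, then
\begin{equation}\label{eq:improved}
\|\widehat\beta-\beta\|_2^2=O_\Pp\left(\frac{\sigma^2s_0}{n}+\frac{\sigma^2N_2\log(ep/s_0)}{n}\wedge\Delta^2\right).
\end{equation}
\end{itemize}
\end{corollary}

The hypotheses of \eqref{eq:hgx} imply those of part (ii). In \eqref{eq:improved}, the factor $K/r$ and the aggregation term have disappeared, and the bias term counts only weak coefficients, with $N_2\le\|\beta-B^*\alpha^*\|_0$. By Proposition~\ref{prop:bounded}, however, this is the easy regime, and the main gain is part (i). It allows unboundedly many distinct supports at the cost of one new term, $N_1\log(em)$. That term cannot be dropped in general (Section~\ref{sec:examples}). It vanishes once the active coefficients exceed a multiple of $\sigma\sqrt{\log(em)/n}$, a threshold that involves neither $p$ nor $K$. For uncorrelated predictors, the aggregation cost is governed by $\|\alpha\|_1$, even if all $K$ weights are nonzero.

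When the weights can be spread over many agents, the dependence on $K$ disappears as well.

\begin{corollary}[An unknown informative group]\label{cor:crowd}
Let $s_0\le s\le p$ and $\eta,\gamma\in(0,1]$. Suppose that some group of at least $\eta K$ agents reports supports of size at most $s$, and that each $j\in S_0$ is named by at least a fraction $\gamma$ of this group. The other supports are arbitrary. Put
\[
h=s\log(e/\gamma)+\gamma^{-1}\log(e/\eta).
\]
If $n\ge Ch$ and $1\le t\le c_0n$, then $\|\widehat\beta-\beta\|_2^2\le C\sigma_n^2(h+t)/n$ with probability at least $1-6e^{-t}$ given $\varepsilon\ne0$.
\end{corollary}

The estimator is not told the group, $\eta$ or $\gamma$. For fixed $\gamma$ it attains the rate $\sigma_n^2s/n$ from $O(s)$ observations, even if the informative agents form only a fraction $e^{-s}$ of the total and the others coordinate their errors.

\subsection{Minimax optimality}\label{sec:opt}

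For $s,d\in[p]$, $m\in[K]$, an integer $0\le s'\le p$ and $\bar\Delta\in[0,\infty]$, consider
\[
\Theta=\big\{\beta\in\R^p:\ \|\beta_{A^c}\|_0\le s'\text{ and }\|\beta_{A^c}\|_2\le\bar\Delta\text{ for some }A\in\cF(s,d,m)\big\}.
\]
A vector in $\Theta$ has one part covered by the agents and a sparse remainder that they may miss. Write $H=H(s,d,m)$, read $s'\log(ep/s')$ as zero when $s'=0$, and set
\[
\psi=\frac{\sigma^2H}{n}+\frac{\sigma^2s'\log(ep/s')}{n}\wedge\bar\Delta^2.
\]

\begin{theorem}[Minimax rate for each collection of supports]\label{thm:minimax}
Let $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$. Fix any design law satisfying Assumption~\ref{ass:design}, any supports, and any class $\Theta$ with $H>0$.
\begin{itemize}
\item[(i)] If $n\ge C\{H+s'\log(ep/s')\}$, then $\sup_{\beta\in\Theta}\Pp_\beta(\|\widehat\beta-\beta\|_2^2>C\psi)\le0.01$.
\item[(ii)] For every $n$ and every estimator $\widetilde\beta$, $\ \sup_{\beta\in\Theta}\Pp_\beta(\|\widetilde\beta-\beta\|_2^2\ge c\psi)\ge1/4$. The same holds with $\psi$ replaced by $\sigma^2(e^{cH/n}-1)$.
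\end{itemize}
\end{theorem}

The constants do not depend on the supports, and $\widehat\beta$ uses none of $s,d,m,s',\bar\Delta,\sigma$. The estimator therefore exploits whatever redundancy the given lists have. For instance, if they all lie in a pool of $2d\ge s$ variables, then $H\le s\log(2ed/s)$, although the logarithm of the number of distinct lists may be of order $d$. The last assertion shows that the rate $\sigma^2H/n$ is unattainable when $n=o(H)$.

Theorem~2 of \citet{ho2026} concerns an isotropic Gaussian design and a class restricted by (A2) and (A3), and hence boundedly many distinct supports. Our lower bound combines the local entropy method \citep{yang1999} with a counting inequality of \citet{talagrand1994}. The main point of Theorem~\ref{thm:minimax} is that a polynomial-time estimator matches it.

\section{Examples}\label{sec:examples}

\paragraph{Fractional covers can be much cheaper than ordinary covers.}
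Identify $S_0$ with the nonzero vectors of $\mathbb F_2^{\,l}$, so that $s_0=2^l-1$. For each nonzero $k\in\mathbb F_2^{\,l}$, one agent names $\{j\in S_0:j^\top k=1\}$ and $s_0$ inactive variables of its own. This is the standard example of an integrality gap for set cover. Add any further agents who name only inactive variables, keeping $K\le e^{s_0}$. Weights $2^{1-l}$ on the first $s_0$ agents show that $S_0$ is $(2s_0,2,1)$-covered. Proposition~\ref{prop:price}(b) then gives the rate $\sigma_n^2s_0/n$.

An ordinary cover needs $m\ge l$ supports, since fewer than $l$ linear forms have a common nonzero root. The usual complexity for $m$ groups of size $d$, namely $s_0\log(emd/s_0)+m\log(eK/m)$, is therefore at least of order $s_0\log\log s_0$. It is at least of order $s_0\log s_0$ when $K=\lfloor e^{s_0}\rfloor$. Bounds of that form lose an unbounded factor here, even with the smallest cover.

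\paragraph{The explicit rates are sharp.}
Let $\Sigma=I_p$, let the noise be Gaussian, and let $m\le s$. Take $N\ge m$ disjoint blocks of size $s$, each reported by the same number of agents. A set is $(s,m,1)$-covered exactly when it lies in the union of $m$ blocks, so
\[
H(s,s,m)\ge\log\max\Big\{2^s,\binom{ms}{s},\binom Nm\Big\}\ge c\{s\log(em)+m\log(eN/m)\}.
\]
Every $\beta$ with support in $\cF(s,s,m)$ meets the conditions of Corollary~\ref{cor:crowd} with $\gamma=1/m$ and $\eta=m/N$. By Theorem~\ref{thm:minimax}(ii), both terms of $h$ are needed. Every such $\beta$ also equals $B^*\alpha$ for some $\alpha$ with $\|\alpha\|_0=m$, and those with $s_0=s$ are dense in the class. For $K=N=m$ the lower bound is of order $\sigma^2s\log(em)/n$, whereas \eqref{eq:general} without the term $N_1\log(em)$ would be $O(\sigma^2s/n)$.

\section{Discussion}\label{sec:disc}

Transfer from supports needs no separation between the agents and no bound on their number. For each collection of supports, the optimal rate is set by the number of active sets that a weighted vote can cover and by the signal left uncovered, and convex programming attains it.

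Our results are theoretical, and we report no experiments. The cone programs have polynomial size but are much larger than the Lasso fits used by STL, and the tuning requires bounds on the design constants. Theorem~\ref{thm:minimax} proves optimality for each collection when $q=1$ and the signal strength is unrestricted. We do not prove it for the further gains that come from $q>1$ or from large coefficients. Those questions, faster implementations, and generalized linear models are natural next steps.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Preliminary results}

\paragraph{Properties of the price.}
Each $P_\theta$ is convex, so $\phi(\cdot;u)$ is convex and subadditive. Each $P_\theta$ also contains every nonnegative vector below one of its points. Rescaling the coordinates of a decomposition in \eqref{eq:phi} therefore shows that $\phi(\cdot;u)$ is nondecreasing. Since $\tau_\theta\ge1$ and $(\tau-u_j)_+\le(\tau-u'_j)_++(u'_j-u_j)_+$, we have
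\begin{equation}\label{eq:credit}
\|x\|_1\le\phi(x),\qquad\phi(x;u)\le\phi(x),\qquad\phi(x;u)\le\phi(x;u')+\sum_jx_j(u'_j-u_j)_+.
\end{equation}

\paragraph{Accuracy of the calibration.}
Because $P_\theta\subseteq[0,1]^p$, the function $Z_\theta^{1/2}$ is $1$-Lipschitz. Hence $\widehat W_\theta^{1/2}$ is an $n_{\rm mc}^{-1/2}$-Lipschitz function of the simulated vectors, with second moment $W_\theta$. By the Gaussian Poincar\'e inequality, its mean is within $n_{\rm mc}^{-1/2}\le1/2$ of $W_\theta^{1/2}$. Gaussian concentration gives, with probability at least $1-2|\mathcal I|e^{-n_{\rm mc}/8}\ge1-2e^{-n}$,
\begin{equation}\label{eq:mc}
|\widehat W_\theta^{1/2}-W_\theta^{1/2}|\le1\quad\text{for all agent tariffs.}
\end{equation}
We include \eqref{eq:mc} in the event of Theorem~\ref{thm:main}, and from now on condition on a simulation for which it holds. Then
\begin{equation}\label{eq:charges}
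w_\theta\ge1,\qquad W_\theta\le2w_\theta\quad(\theta\in\mathcal I),\qquad\sum_{\theta\in\mathcal I}e^{-w_\theta}\le5.
\end{equation}
Indeed, agent tariffs have $W_\theta\le2\widehat W_\theta+2$ and contribute at most $e^{-1}(\pi^2/6)^3(8/3)<4.4$ to the sum. Target-only tariffs have $W_\theta=p\,\E(|g_1|-\sqrt{\tau_\theta})_+^2\le pe^{-\tau_\theta/2}\le s$ and contribute less than $0.6$.

\paragraph{A uniform deviation bound.}
We use two results as stated by \citet{liaw2017}. Their Theorem~1.3, applied to $X\Sigma^{-1/2}$, shows that $G_v=\|Xv\|_2-\sqrt n\|v\|_\Sigma$ satisfies $\|G_v-G_{v'}\|_{\psi_2}\le CL^2\|v-v'\|_\Sigma$. Their Theorem~4.1 is the majorizing measure theorem with a tail bound. It implies that if $G_0=0$, $\|G_v-G_{v'}\|_{\psi_2}\le\Lambda\|v-v'\|_2$, and $\mathcal T\ni0$ is bounded, then with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:mm}
\sup_{v\in\mathcal T}|G_v|\le C\Lambda\Big\{\E\sup_{v\in\mathcal T}g^\top v+\sqrt y\operatorname{diam}(\mathcal T)\Big\}.
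\end{equation}
In both statements $C$ is absolute.

\begin{lemma}\label{lem:dev}
Fix $\varepsilon\ne0$, a subspace $V\subseteq\R^p$ and $t\ge1$. With probability at least $1-2e^{-t}$, for all $z\in[0,1]^p$ and all $v=v_1+v_2$ with $v_2\in V$,
\[
\max\Big\{(\|Xv\|_n-\|v\|_\Sigma)^2,\Big(\frac{\varepsilon^\top Xv}{n\sigma_n}\Big)^2\Big\}
\le C_1\frac{\phi(z)+\dim V+t}{n}\big(\|v_1\|_z^2+\|v_2\|_2^2\big),
\]
where $C_1$ depends only on $\kappa_+$ and $L$.
\end{lemma}

\begin{proof}
For $y\ge0$, Gaussian concentration and \eqref{eq:charges} show that, with probability at least $1-5e^{-y}$,
\[
Z_\theta(g)\le2W_\theta+4(w_\theta+y)\le(8+4y)w_\theta\quad\text{for all }\theta.
\]
So $\Gamma=1\vee\max_\theta Z_\theta(g)/w_\theta$ has mean bounded by an absolute constant. Apply $g_j^2\le2\tau_\theta+2(|g_j|-\sqrt{\tau_\theta})_+^2$ to an optimal decomposition $z=\sum_\theta z^\theta$ in \eqref{eq:phi}. This gives
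\[
\sum_jz_jg_j^2\le2\sum_\theta\{\tau_\theta\|z^\theta\|_1+a_\theta Z_\theta(g)\}\le2\Gamma\phi(z).
\]
For an integer $h\ge1$, let $\mathcal T_h$ consist of the vectors $v_1+v_2$ such that $v_2\in V$, $\|v_2\|_2\le1$, and $\|v_1\|_z\le1$ for some $z\in[0,1]^p$ with $\phi(z)\le h$. Its diameter is at most $4$. Since $|g^\top v_1|\le\|v_1\|_z(\sum_jz_jg_j^2)^{1/2}$, we have $\E\sup_{\mathcal T_h}g^\top v\le C\sqrt h+\sqrt{\dim V}$.

Both $\|Xv\|_2-\sqrt n\|v\|_\Sigma$ and $\varepsilon^\top Xv/\|\varepsilon\|_2$ have sub-Gaussian increments, with $\Lambda$ depending only on $\kappa_+$ and $L$. For the second process, this holds because the rows of $X$ are independent and centered. Apply \eqref{eq:mm} to both on $\mathcal T_h$ with $y=t+h$. The failure probabilities sum over $h$ to at most $2e^{-t}$. The claim follows by homogeneity, on taking $h=1\vee\lceil\phi(z)\rceil\le\phi(z)+t$.
\end{proof}

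\section{Proof of Theorem~\ref{thm:main}}

Call $(b,x)$ feasible if $x\in[0,1]^p$, $\phi(x)\le c_0n$ and $R(b,x)<\infty$. Define
\begin{gather*}
Q(b,x)=\|b-\beta\|_2^2+R(b,x),\qquad D(b,x)=16\|b-\beta\|_2^2+R(b,x),\\
\cE(b,x)=\|X(b-\beta)\|_n^2+\lambda R(b,x),
\end{gather*}
so that
\begin{equation}\label{eq:expand}
\cL(b,x)=\sigma_n^2+\cE(b,x)-2\varepsilon^\top X(b-\beta)/n.
\end{equation}
Let $(\bar b,\bar x)$ minimize $Q$ over feasible pairs. It exists because $Q$ is lower semicontinuous and coercive in $b$, and $x$ ranges over a compact set. Let $A$ attain the minimum in \eqref{eq:main}. Neither choice depends on $X$. We work on the events of Lemma~\ref{lem:dev} for $V=\operatorname{span}(\bar b-\beta)$ and for $V=\{v:\supp(v)\subseteq A\}$. Together with \eqref{eq:mc}, they fail with probability at most $4e^{-t}+2e^{-n}\le6e^{-t}$. Note that $1/n\le t/n\le c_0$.

\paragraph{Step 1: the loss controls the error at every feasible pair.}
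Let $(b,x)$ be feasible and let $z=x\vee\bar x$ coordinatewise. Then $\phi(z)\le2c_0n$, and
\[
\|b-\bar b\|_z^2=\|b-\bar b\|_2^2+R(b-\bar b,z)\le2Q(b,x)+2Q(\bar b,\bar x)\le4Q(b,x).
\]
Apply Lemma~\ref{lem:dev} with $v_1=b-\bar b$ and $v_2=\bar b-\beta$, and write $D=D(b,x)$. Both quantities on its left side, at $v=b-\beta$, are at most $C_1\cdot4c_0\cdot5Q(b,x)\le\lambda D/4$. Consequently,
\begin{gather*}
\tfrac12\kappa_-\|b-\beta\|_2^2-\tfrac14\lambda D\le\|X(b-\beta)\|_n^2\le2\kappa_+\|b-\beta\|_2^2+\tfrac12\lambda D,\\
2|\varepsilon^\top X(b-\beta)|/n\le\tfrac12\sigma_n^2+\tfrac12\lambda D.
\end{gather*}
Since $\lambda\le\kappa_-/32\le\kappa_+/32$, these bounds and \eqref{eq:expand} give
\begin{equation}\label{eq:two}
\tfrac34\lambda D\le\cE(b,x)\le\tfrac14\kappa_+D,\qquad
\tfrac12\sigma_n^2+\tfrac14\lambda D\le\cL(b,x)\le\tfrac32\sigma_n^2+\tfrac14\kappa_+D.
\end{equation}
In particular, $\hs_\ell^2\ge\sigma_n^2/2>0$ at every step.

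\paragraph{Step 2: contraction.}
Write $D_\ell=D(b^\ell,x^\ell)$, $(b,x)=(b^{\ell+1},x^{\ell+1})$ and $\Delta_A=\|\beta_{A^c}\|_2$. The pair $(\beta_A,\one_A)$ is feasible and has $R=0$, so \eqref{eq:two} gives $\cE(\beta_A,\one_A)\le4\kappa_+\Delta_A^2$. The inequality $J_\ell(b,x)\le J_\ell(\beta_A,\one_A)+\hs_\ell^2/n$ and \eqref{eq:expand}--\eqref{eq:two} now yield
\begin{equation}\label{eq:basic}
\begin{aligned}
\tfrac34\lambda D_{\ell+1}+\frac{\mu\hs_\ell^2}{n}\phi(x;u^\ell)\le{}&4\kappa_+\Delta_A^2+\lambda\|b^\ell-\beta_A\|_2^2
+\frac2n\varepsilon^\top X(b-\beta_A)\\
&+\frac{\hs_\ell^2}{n}\{\mu\phi(A;u^\ell)+1\}.
\end{aligned}
\end{equation}
We bound the last three terms in turn. First,
\begin{equation}\label{eq:t1}
\|b^\ell_{A^c}\|_2^2\le\|b^\ell-\beta_A\|_2^2\le D_\ell/8+2\Delta_A^2.
\end{equation}

Second, apply Lemma~\ref{lem:dev} with $v_1=b_{A^c}$, $v_2=(b-\beta)_A$ and $z=x_{A^c}$. Here $\|v_1\|_z^2+\|v_2\|_2^2\le\|b-\beta_A\|_2^2+R(b,x)\le D_{\ell+1}+2\Delta_A^2$. Hence
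\begin{equation}\label{eq:t2}
\frac2n\varepsilon^\top X(b-\beta_A)\le\frac\lambda4(D_{\ell+1}+2\Delta_A^2)+\frac{4C_1\sigma_n^2}{\lambda n}\{|A|+t+\phi(x_{A^c})\}.
\end{equation}
By \eqref{eq:credit} and monotonicity, $\phi(x_{A^c})\le\phi(x;u^\ell)+\sum_{j\notin A}u_j^\ell$. Also $4C_1\sigma_n^2/\lambda\le\mu\hs_\ell^2$ and $\mu/\nu\le\lambda/2$. With \eqref{eq:t1}, this gives
\begin{equation}\label{eq:t3}
\frac{4C_1\sigma_n^2}{\lambda n}\phi(x_{A^c})\le\frac{\mu\hs_\ell^2}{n}\phi(x;u^\ell)+\frac{\lambda}{16}D_\ell+\lambda\Delta_A^2.
\end{equation}

Third, we claim that
\begin{equation}\label{eq:t4}
\frac{\hs_\ell^2}{n}\{\mu\phi(A;u^\ell)+1\}\le\frac{3\sigma_n^2}{n}\{\mu\phi(A;u^*)+1\}+\frac{\lambda}{16}D_\ell.
\end{equation}
If $\hs_\ell^2\le3\sigma_n^2$, then
\[
u_j^*\le\frac{n\beta_j^2}{2\nu\hs_\ell^2}\le u_j^\ell+\frac{n(b_j^\ell-\beta_j)^2}{\nu\hs_\ell^2},
\]
and \eqref{eq:t4} follows from \eqref{eq:credit} and $(\mu/\nu)\|b^\ell-\beta\|_2^2\le\lambda D_\ell/32$. If $\hs_\ell^2>3\sigma_n^2$, then \eqref{eq:two} gives $\hs_\ell^2\le\kappa_+D_\ell/2$. Since $\phi(A;u^\ell)\le c_0n$, the left side of \eqref{eq:t4} is then at most $\kappa_+(\mu+1)c_0D_\ell/2\le\lambda D_\ell/16$.

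Insert \eqref{eq:t1}--\eqref{eq:t4} into \eqref{eq:basic}. The terms in $\phi(x;u^\ell)$ cancel, and we obtain
\[
\tfrac12\lambda D_{\ell+1}\le\tfrac14\lambda D_\ell+C\Psi,
\]
where $\Psi$ is the minimum in \eqref{eq:main}. Therefore $D_\ell\le2^{-\ell}D_0+C\Psi$ at every step.

\paragraph{Step 3: stopping.}
By \eqref{eq:two}, $\hs_\ell^2\ge\sigma_n^2/2$ and $\hs_0^2\le3\sigma_n^2/2+4\kappa_+\|\beta\|_2^2$. So the stopping time $T$ obeys the stated bound. By \eqref{eq:two} and the stopping rule,
\[
2^{-T}D_0\le\frac{4\cdot2^{-T}\hs_0^2}{\lambda}\le\frac{4\hs_T^2}{\lambda n}
\le\frac{6\sigma_n^2}{\lambda n}+\frac{\kappa_+c_0}{\lambda}D_T\le C\Psi+\frac{D_T}{8}.
\]
Hence $\|\widehat\beta-\beta\|_2^2\le D_T\le C\Psi$. \qed

\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $F$ be the matrix in (A2), with columns $f_1,\dots,f_r$ and extreme singular values $\sigma_{\min}\le\sigma_{\max}$. Put $y=\Sigma^{1/2}\beta$. Each $f_k$ is an orthogonal projection of $y$, so $f_k^\top y=\|f_k\|_2^2\ge\sigma_{\min}^2$. By (A3), some $k$ has $\|y-f_k\|_2\le M$. For that $k$, $\|y\|_2^2=\|f_k\|_2^2+\|y-f_k\|_2^2\le\sigma_{\max}^2+M^2$. Thus
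\[
r\sigma_{\min}^4\le\|F^\top y\|_2^2\le\sigma_{\max}^2(\sigma_{\max}^2+M^2).
\]
Divide by $\sigma_{\min}^4$ and use (A2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
If $\one_A\in P_\theta$, then $\phi(A;u)\le w_\theta+\sum_{j\in A}(\tau_\theta-u_j)_+$. A target-only tariff gives (a). For an agent tariff, \eqref{eq:mc} gives
\begin{equation}\label{eq:wup}
w_\theta\le2W_\theta+3+2\log\{dm\tau\min(q,K/q)\}.
\end{equation}
Below we use $(|g_j|-\sqrt\tau)_+^2\le(g_j^2-\tau)_+$ and $\E e^{g_j^2/4}=\sqrt2$.

(b) Round $q$ down to a power of two. This enlarges the polytope and affects only the constant $C$. Take $\tau=\lceil4\log(e+md/s)\rceil\le5\log(e+md/s)$. Put $\xi_k=\sum_{j\in S_k}(g_j^2-\tau)_+$ if $s_k\le d$, and $\xi_k=0$ otherwise. Then
\[
\E e^{\xi_k/4}\le(1+\sqrt2e^{-\tau/4})^d\le e^{\sqrt2s/m}.
\]
For $\alpha$ as in \eqref{eq:P}, apply Jensen's inequality with mass $\alpha_k/m$ at $\xi_k/4$ and the remaining mass at zero. This gives
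\[
Z_\theta(g)\le\max_\alpha\sum_k\alpha_k\xi_k\le4m\log\Big(1+\frac1{qm}\sum_ke^{\xi_k/4}\Big).
\]
Taking expectations, $W_\theta\le4m\log\{1+K/(qm)\}+6s$. It remains to bound the logarithm in \eqref{eq:wup}. For this, use $\log m\le m$, $\log\tau\le C+\log(md)$ and $\log(K/q)\le m+\log\{e+K/(qm)\}$.

(c) We may assume $A\neq\varnothing$. Replace $s$ by $|A|$, $m$ by $m\wedge|A|$, and $d$ by the largest size $s_k\le d$ with $k\in[K]$. The set $A$ remains covered, since one support for each of its elements suffices, and $H$ does not increase. Put $N=|\cF(s,d,m)|=e^H$. The family contains all subsets of $A$ and all singletons of a support of size $d$. Hence $N\ge\max(2^s,d)$, so $m\le s\le H/\log2$ and $\log d\le H$. Take $q=1$ and $\tau=\lceil10H/s\rceil$, which is in the permitted range because $N\le(p+1)^s$.

Let $\mathcal G$ be the family of all subsets of unions of at most $m$ supports of size at most $d$. We compare $P(d,m,1)$ with $\mathcal G$ by randomized rounding \citep{raghavan1987}. Given $x\in P(d,m,1)$ with weights $\alpha$, make $m$ independent draws. Each draw selects $S_k$ with probability $\alpha_k/m$ when $s_k\le d$, and selects nothing with the remaining probability. The union of the draws contains $j$ with probability at least $1-e^{-x_j}\ge x_j/2$. It follows that
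\[
Z_\theta(g)\le2\max_{G\in\mathcal G}\sum_{j\in G}(g_j^2-\tau),\qquad\text{so}\qquad
W_\theta\le8\log\sum_{G\in\mathcal G}\zeta^{|G|},\quad\zeta=\sqrt2e^{-\tau/4}.
\]
A member of $\mathcal G$ with at most $is$ elements is a union of $i$ members of $\cF(s,d,m)$, so there are at most $N^i$ of these. Also $\zeta^s\le2^{s/2}N^{-5/2}\le N^{-2}\le1/(2N)$. Therefore
\[
\sum_{G\in\mathcal G}\zeta^{|G|}\le\sum_{i\ge1}N^i\zeta^{(i-1)s}\le2N,
\]
and $W_\theta\le16H$. Since $\log\tau\le s\tau\le10H+s$, inequality \eqref{eq:wup} gives $\phi(A)\le w_\theta+s\tau\le CH$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:safe}]
Proposition~\ref{prop:price}(a) gives $\phi(S_0)\le3s_0\log(ep/s_0)\le c_0n$. Take $A=S_0$ in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hgx}]
As in the preceding proof, every subset of $S_0$ is allowed in \eqref{eq:main}. With probability tending to one, $0<\sigma_n^2\le2\sigma^2$, and then $u_j^*\ge n\beta_j^2/(12\nu\sigma^2)$. We apply Theorem~\ref{thm:main} with $t$ fixed and arbitrarily large.

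(i) There is an $(s_{\max},m,1)$-covered set $A_1\subseteq S_0$ such that
\begin{equation}\label{eq:off}
|\beta_j|\le2|\delta_j|\quad\text{for all }j\in S_0\setminus A_1.
\end{equation}
For general $\Sigma$, take $A_1=S_0\cap\bigcup_{k:\alpha_k\ne0}S_k$; then $\delta_j=\beta_j$ on $S_0\setminus A_1$. For diagonal $\Sigma$, we have $\delta_j=\beta_j(1-\sum_{k:j\in S_k}\alpha_k)$, the sum being over $k\in[K]$. In that case take $A_1=\{j\in S_0:\sum_{k:j\in S_k}|\alpha_k|\ge1/2\}$, which is covered by the weights $1\wedge2|\alpha_k|$.

Apply Proposition~\ref{prop:price}(b) to $A_1$ and (a) to $S_0\setminus A_1$, both with $s=s_0$. For $C_2$ large, only the coordinates counted by $N_1$ and $N_2$ contribute to the respective sums. With constants that may depend on the bound for $s_{\max}/s_0$,
\begin{align*}
\phi(A_1;u^*)&\le C\{s_0+m\log(eK/m)+N_1\log(em)\},\\
\phi(S_0\setminus A_1;u^*)&\le s_0+2N_2\log(ep/s_0).
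\end{align*}
The choice $A=A_1$ in \eqref{eq:main} has bias at most $4\|\delta\|_2^2$ by \eqref{eq:off}. The choice $A=S_0$ has no bias, and its price is at most the sum of the two displayed bounds. The better choice gives \eqref{eq:general}.

(ii) Let $U=\bigcup_{k\ge1}S_k$, so that $|U|=O(s_0)$ by Proposition~\ref{prop:bounded}. The set $A_1=S_0\cap U$ satisfies \eqref{eq:off} and belongs to $\cF(s_0,s_{\max},K)$. All members of this family are subsets of $U$. Proposition~\ref{prop:price}(c) gives $\phi(A_1)\le C|U|=O(s_0)$, and we conclude as in (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crowd}]
Let the group have $K'$ members. Give each the weight $1/q$, where $q=\lceil\gamma K'\rceil$. Then $S_0$ is $(s,m,q)$-covered with $m=\lceil K'/q\rceil\le2/\gamma$, and $qm\ge\eta K$. Proposition~\ref{prop:price}(b) gives $\phi(S_0)\le Ch$. Take $A=S_0$ in \eqref{eq:main}.
\end{proof}

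\section{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bound.}
Let $\beta\in\Theta$, with corresponding set $A$. Proposition~\ref{prop:price} gives $\phi(A)\le CH$ and $\phi(A\cup S_0)\le CH+3s'\log(ep/s')$. So both sets are allowed in \eqref{eq:main}, and their biases are at most $\bar\Delta^2$ and $0$. Take $t=8$, which is at most $CH$ because $H\ge\log2$. By Markov's inequality, $\Pp(\sigma_n^2>200\sigma^2)\le0.005$. Since $6e^{-8}<0.005$, part (i) follows.

\paragraph{Lower bound.}
We use the following inequality of \citet{talagrand1994}; see also \citet[Sections~1.2 and~7]{barvinok2007}. If $\chi_1,\dots,\chi_p$ are independent with density $e^{-|y|}/2$, then every nonempty family $\cF$ of subsets of $[p]$ satisfies $\log|\cF|\le C\,\E\max_{A\in\cF}\sum_{j\in A}\chi_j$, with $C$ absolute. The variable $|\chi_j|$ is distributed as the average of two independent squared standard Gaussians. Hence
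\begin{equation}\label{eq:count}
\log|\cF|\le C\,\E\max_{A\in\cF}\|g_A\|_2^2.
\end{equation}

\begin{lemma}\label{lem:pack}
Let $\cF$ be closed under taking subsets, with $|\cF|\ge2$, and let $\mathcal K=\{v:\supp(v)\in\cF\}$. There are $v_0,v_1,\dots,v_J\in\mathcal K$ such that $\|v_i-v_0\|_2\le1$ and $\|v_i-v_{i'}\|_2\ge1/2$ for distinct $i,i'\in[J]$, where $J\ge5$ and $\log J\ge c\log|\cF|$.
\end{lemma}

\begin{proof}
Let $J$ be the largest size of such a configuration. It is finite by a volume bound, and at least $5$ because $\mathcal K$ contains a line. By maximality and scale invariance, the part of $\mathcal K$ in any ball centered in $\mathcal K$ is covered by $J$ balls of half the radius centered in $\mathcal K$. Iterating, the part of $\mathcal K$ in the unit ball is covered by $J^i$ balls of radius $2^{-i}$. Dudley's entropy bound gives $\E\max_{A\in\cF}\|g_A\|_2\le C\sqrt{\log J}$. This maximum is $1$-Lipschitz in $g$, so its variance is at most one. Now apply \eqref{eq:count}.
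\end{proof}

Take any $J\ge5$ points $v_1,\dots,v_J$ that are $1/2$-separated and lie within distance one of a point $v_0$. Let $\beta$ be uniform on $\{\rho v_1,\dots,\rho v_J\}$, where $\rho>0$. Each $Y_i-\rho X_i^\top v_0$ has second moment at most $\sigma^2+\kappa_+\rho^2$. The Gaussian law maximizes entropy under this constraint, and $\beta$ is independent of $X$. So the mutual information between $\beta$ and $(X,Y)$ is at most $(n/2)\log(1+\kappa_+\rho^2/\sigma^2)$. This is at most $(\log J)/4$ whenever
\begin{equation}\label{eq:rho}
\rho^2\le\sigma^2(J^{1/(2n)}-1)/\kappa_+.
\end{equation}
By Fano's inequality, any estimator, randomized or not, then has $\|\widetilde\beta-\beta\|_2\ge\rho/4$ with probability at least $3/4-\log2/\log5>1/4$.

Apply Lemma~\ref{lem:pack} to $\cF(s,d,m)$, for which $\mathcal K\subseteq\Theta$, and take equality in \eqref{eq:rho}. This gives the lower bound $c\sigma^2(e^{cH/n}-1)$, which is at least a constant multiple of $\sigma^2H/n$.

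For the second term of $\psi$, we may assume $s'\ge1$ and $\bar\Delta>0$. If $s'\ge2$, apply Lemma~\ref{lem:pack} to all sets of size at most $\lfloor s'/2\rfloor$, and subtract $v_0$ from the resulting points. If $s'=1$, use $0$ and the vectors $\pm\one_{\{j\}}$ and $\pm\one_{\{j\}}/2$ for $j\in[p]$. In both cases we obtain $J\ge5$ vectors in the unit ball that are $s'$-sparse and $1/2$-separated, with $\log J\ge cs'\log(ep/s')$. The choice $\rho^2=\bar\Delta^2\wedge\{\sigma^2\log J/(2n\kappa_+)\}$ satisfies \eqref{eq:rho}, and the scaled vectors lie in $\Theta$ with $A=\varnothing$. This gives a constant multiple of the second term as a lower bound. The larger of the two bounds is at least $c\psi$. \qed

\end{document}
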